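# A Weyl law for the RD rational Arnoldi method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Restricted-Denominator (RD), or shift-and-invert, Arnoldi approximation of $\varphi_k(hL)v$. The operator need not be normal. We assume that its numerical range lies in a parabola and that its symmetric part obeys Weyl's law in dimension $d$, as happens for advection-diffusion on a bounded domain. For a fixed step $h$ and a fixed pole, the error after $m$ iterations decays at least like $(C/m)^m$ if $d=1$, geometrically if $d=2$, and like $\exp(-Cm^{2(d+1)/(3d)})$ if $d\ge3$. We compute the constants, also for poles growing at most linearly with $m$. The rates and constants are exact if the eigenvalues are real, polynomially separated and have a small Weyl remainder, and the spectral components of $v$ decay at most polynomially. In that case we also find the asymptotically optimal pole among those of size $O(m)$. For $d=2$ it undergoes a transition: beyond an explicit critical step, a fixed pole is optimal.

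## 1 Introduction

Exponential integrators for a parabolic problem $\dot y=Ly+f(y)$ spend most of their time computing vectors $\varphi_k(hL)v$, where $h$ is the step and

$$\varphi_0(z)=e^z,\qquad \varphi_{k+1}(z)=\frac{\varphi_k(z)-1/k!}{z}.$$

The RD rational Arnoldi method [9, 13] approximates them from the Krylov subspaces of $(I-\delta L)^{-1}$, so it needs one factorization only. To use it well one has to know how fast it converges and how to choose $\tau=h/\delta$.

If only a sector containing the numerical range is known, these questions are well understood. On the half-line, Andersson [1] proved that the best convergence factor is $\sqrt2-1$, attained for $\tau\sim m/\sqrt2$, where $m$ is the number of iterations. Xue and Zhang [15] sharpened this result, and showed that for fixed $\tau$ the logarithm of the best error behaves like $-\frac32\tau^{1/3}m^{2/3}$. In [16] they obtained the sharp rates on sectors for subcritical ratios $\tau/m$. Intervals of values of $h$ are treated in [6]. In this theory, geometric convergence requires a pole tuned to $m$ and $h$.

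An elliptic operator on a bounded domain has discrete spectrum, and the Arnoldi process exploits this. Novati [10, Section 9] observed that halving the value of $\tau$ prescribed by his sectorial bounds made the method faster. He traced the effect to the superlinear decay of the product of the subdiagonal entries of the Arnoldi matrix (see also [9]), and estimated this product for eigenvalues growing like $j^2$. Minimizing the resulting upper bounds, he suggested that

$$\frac{m+2k}{2\cos\theta}\le\tau_{opt}\le\frac{m+k}{\cos\theta},\tag{1}$$

where $\theta$ is the semiangle of the sector. The true rate and the true optimal parameter were left open.

We determine both for advection-diffusion operators in any dimension $d$. Suppose that the numerical range lies in a parabola and that the symmetric part of $-L$ has eigenvalues asymptotic to $\kappa j^{2/d}$. For fixed $h$ and $\delta$ we prove that the error $E_{k,m}$ satisfies

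$$\|E_{k,m}\|\le\begin{cases}\left(\dfrac{\pi^2e+o(1)}{16\,\kappa h\,m}\right)^m,&d=1,\\[3mm] \exp\big(-(\operatorname{Re}G+o(1))\,m\big),&d=2,\\[2mm] \exp\big(-(C_d+o(1))\,(\kappa h)^{1/3}m^{2(d+1)/(3d)}\big),&d\ge3,\end{cases}\tag{2}$$

where $G$ is the root of $G-\sinh G=\kappa h$ with $\operatorname{Re}G>0$ and $0<\operatorname{Im}G<\pi$, and $C_d$ is explicit. Neither $\delta$, $k$ nor the advection enters the leading terms. We obtain the analogous bounds when $\tau\to\infty$ and $\tau/m$ has a finite limit.

Under a nondegeneracy hypothesis on the eigenvalues and on $v$, stated as (H3) below, all these bounds are asymptotic equalities, and no element of the Krylov subspace does better. The hypothesis holds for the differential operator and the vector tested in [10]. Among the choices $\tau=O(m)$, the best limit of $\tau/m$ is then $0$ for $d=1$ and $1/\sqrt2$ for $d\ge3$. For $d=2$ it is positive exactly when $\kappa h<\operatorname{arccosh}(\pi/2)$. So (1) fails asymptotically for $d=1$, and for $d=2$ with large steps.

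Our comparison potential comes from the constrained equilibrium problem of Rakhmanov [11]. It was applied to Ritz values and conjugate gradients in [8, 4], where integrals of Green functions like ours appear, and to rational Krylov methods in [3, 2]. The closest of these works is that of Beckermann and Güttel [2], which gives superlinear upper bounds for sequences of Hermitian matrices and functions with finite singularities. A related gain from power-law spectra is known for conjugate gradients, see [14]. Here the operator is unbounded and nonnormal, the singularity of the function lies at the accumulation point of the spectrum, and for $d\ne2$ the error can be decided at a scale different from that of the Ritz values. We also need lower bounds.

Section 2 fixes the setting. In Section 3 we bound the error through a scalar function, and in Section 4 we study the potential that models this function. Sections 5 and 6 contain the upper and the lower bounds. The choice of $\tau$ is settled in Section 7.

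## 2 The RD rational Arnoldi method

We work in a complex Hilbert space with the differential operator itself; for discretizations see Remark 10. We write $F(\cdot)$ for the numerical range, and $C,c$ for positive constants independent of $m$. Square roots and logarithms are principal.

Let $A=-L$ be the operator associated with a densely defined form $\mathfrak a$ whose real part $p(y)=\operatorname{Re}\mathfrak a(y,y)$ is closed and nonnegative. Let $P$ be the self-adjoint operator associated with $p$. Throughout the paper we assume:

**(H1)** $|\operatorname{Im}\mathfrak a(y,y)|\le b\,p(y)^{1/2}\|y\|$ for some $b\ge0$.

**(H2)** $P$ has compact resolvent, and the number of its eigenvalues below $x$ is asymptotic to $N(x):=(x/\kappa)^{d/2}$, with $\kappa>0$ and $d$ a positive integer.

The spectrum and the numerical range of $A$ then lie in the parabola $|\operatorname{Im}\lambda|\le b\sqrt{\operatorname{Re}\lambda}$.

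For instance, take $Ay=-\nabla\cdot(D\nabla y)+\mathbf c\cdot\nabla y+c_0y$ with Dirichlet conditions on a bounded Lipschitz domain $\mathcal O\subset\mathbb R^d$. The hypotheses hold if the coefficients are real and smooth on $\overline{\mathcal O}$, $D$ is symmetric positive definite, and $c_0\ge\frac12\operatorname{div}\mathbf c$. For $D=I$ one has $\kappa=\pi^2/|\mathcal O|^2$ if $d=1$, and $\kappa=4\pi/|\mathcal O|$ if $d=2$.

Fix $h>0$, $k\ge0$ and a unit vector $v$. Put $\sigma=1/\delta$, $\tau=h\sigma$, $Z=(I+\delta A)^{-1}$ and $K_m=\operatorname{span}\{v,\dots,Z^{m-1}v\}$. The Arnoldi process gives an orthonormal basis $V_m$ of $K_m$ with

$$ZV_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^H .$$

Since $\operatorname{Re}\langle Zy,y\rangle>0$ for $y\ne0$, we can define $A_m=\sigma(H_m^{-1}-I)$. The error of the method is

$$E_{k,m}=\varphi_k(-hA)v-V_m\varphi_k(-hA_m)e_1 .$$

After a breakdown the error is zero, so we assume that none occurs.

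The parameter may depend on $m$, each $m$ then referring to a separate run with a single pole. We always suppose that, as $m\to\infty$,

$$\delta\text{ is constant or }\delta\to0,\qquad\text{and}\qquad \tau/m\to t\in[0,\infty).\tag{3}$$

For the lower bounds only, we need one more hypothesis.

**(H3)** $A^*$ has eigenvalues $0<\lambda_1<\lambda_2<\cdots$ with unit eigenvectors $\psi_j$ such that

$$N(\lambda_j)=j+O(j^{2/3}),\qquad \lambda_{j+1}-\lambda_j\ge(j+1)^{-C},\qquad|\langle v,\psi_j\rangle|\ge(j+1)^{-C}.$$

Some condition of this kind is needed, since the method sees neither multiplicities nor eigenvectors absent from $v$. Diagonal operators give examples for every $d$.

For $d\le3$, (H3) also holds for $-\Delta+\mathbf c\cdot\nabla$ on almost every box $\prod(0,l_i)$, with $v$ constant and $\mathbf c$ a constant vector with nonzero entries. Indeed, the eigenvalues are $\pi^2\sum n_i^2/l_i^2+|\mathbf c|^2/4$, with counting remainder $O(x^{(d-1)/2})$. The Borel–Cantelli lemma gives the gaps. The eigenfunctions of $A^*$ are $e^{-\mathbf c\cdot x/2}\prod\sin(n_i\pi x_i/l_i)$, and their integrals have modulus at least $c/\prod n_i$. For $d=1$ no length is exceptional.

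## 3 General error bounds

The numerical range of $Z$ can have a corner of positive angle at $0$, so the parabola need not pass from $A$ to $A_m$. It does so asymptotically. Let $W=ZK_{m-1}\subset K_m$.

**Lemma 1.** *If $V_mx\in W$, then $AV_mx=V_mA_mx$. Moreover, there are $\varepsilon_m\to0$ such that every $\lambda\in F(A_m)$ satisfies*

$$\operatorname{Re}\lambda\ge0,\qquad|\operatorname{Im}\lambda|\le b\sqrt{\operatorname{Re}\lambda}+b\,\varepsilon_m(1+\operatorname{Re}\lambda).$$

**Proof.** For $\|x\|=1$ let $y=ZV_mH_m^{-1}x=V_mx+\gamma v_{m+1}$. Then $(A+\sigma)y=V_m(A_m+\sigma)x$. If $V_mx\in W$ then $\gamma=0$, which gives the first claim.

Taking the inner product with $y$ gives

$$\lambda:=x^HA_mx=\mathfrak a(y,y)+\sigma|\gamma|^2 .$$

Hence $|\operatorname{Im}\lambda|\le b\sqrt{\operatorname{Re}\lambda}\,(1+|\gamma|)$. If $\delta\to0$ we conclude from $|\gamma|^2\le\delta\operatorname{Re}\lambda$. If $\delta$ is constant we use

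$$|\gamma|=|\langle y,v_{m+1}\rangle|\le(\operatorname{Re}\lambda+\sigma)^{1/2}\,\|(P+\sigma)^{-1/2}v_{m+1}\| .$$

The last factor tends to zero, because the operator is compact and the $v_m$ are orthonormal. ∎

Let $B$ be the compression of $A$ to $W$. Its eigenvalues $\eta_1,\dots,\eta_{m-1}$ lie in $F(A)$. Define

$$\omega(\lambda)=\prod_{i=1}^{m-1}\frac{\lambda-\eta_i}{\lambda+\sigma},\qquad w=\omega(A)v,\qquad u(\lambda)=\log\frac{|\omega(\lambda)|}{\|(A+\sigma)^{-1}w\|}.$$

Let $\Omega=\{\lambda:\operatorname{Re}\sqrt{-\lambda}>b+1\}$. Since $\operatorname{Re}\sqrt{-\lambda}\le b/2$ on the parabola, $\Omega$ has distance at least $1$ from it. In particular $u$ is superharmonic in $\Omega$.

By a *contour* $\Gamma$ we mean a polygonal path in the closed upper half-plane, together with its mirror image. The path starts on the negative axis, avoids $[0,\infty)\cup\{-t\}$, and ends with a ray of direction $e^{i\pi/4}$.

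**Proposition 2.** *We have*

$$u(\lambda)\ge-\log(C|\lambda|),\qquad\lambda\in\Omega.\tag{4}$$

*If $\Gamma$ is a contour and $T=T_m\to\infty$, then for large $m$*

$$\|E_{k,m}\|\le\int_{(T/h)\Gamma}(1+|\lambda+\sigma|)\,e^{-h\operatorname{Re}\lambda-u(\lambda)}\,|d\lambda|.\tag{5}$$

**Proof.** With $y=(A+\sigma)^{1-m}v$ we have $W=\operatorname{span}\{y,\dots,A^{m-2}y\}$. The projection of $A^jy$ on $W$ is $B^jy$ for $j\le m-1$, so $w\perp W$ by the Cayley–Hamilton theorem.

For $\lambda\in\Omega\setminus\{-\sigma\}$, the vector $y_\lambda=(A-\lambda)^{-1}(v-w/\omega(\lambda))$ belongs to $W$. Thus $\langle(A-\lambda)y_\lambda,y_\lambda\rangle=\langle v,y_\lambda\rangle$, whence $\|y_\lambda\|\le1$ and $\|(A-\lambda)^{-1}w\|\le2|\omega(\lambda)|$. The resolvent identity gives

$$\|(A+\sigma)^{-1}w\|\le2\big(1+|\lambda+\sigma|/\sigma\big)|\omega(\lambda)|,$$

which proves (4).

By Lemma 1, for large $m$ the curve $(T/h)\Gamma$ lies in $\Omega$, winds once around $0$, $F(A)$ and $F(A_m)$, and has distance at least $1$ from $F(A_m)$. Applying the first claim of Lemma 1 to $y_\lambda$, we find on this curve

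$$(A-\lambda)^{-1}v-V_m(A_m-\lambda)^{-1}e_1=\frac{(A-\lambda)^{-1}w-V_m(A_m-\lambda)^{-1}V_m^*w}{\omega(\lambda)} .$$

Since $w\in K_m$, we have $(A_m+\sigma)^{-1}V_m^*w=V_m^*(A+\sigma)^{-1}w$. By the resolvent identities for $A$ and $A_m$, the right-hand side has norm at most $2(1+|\lambda+\sigma|)e^{-u(\lambda)}$. Now (5) follows from the standard formula (see [12])

$$\varphi_k(-hA)=\frac1{2\pi i}\int_{(T/h)\Gamma}e^{-h\lambda}(-h\lambda)^{-k}(\lambda-A)^{-1}d\lambda$$

and its analogue for $A_m$. ∎

## 4 The rate function

The Green function of $\mathbb C\setminus[\rho,\infty)$ with pole $x<\rho$ is

$$g_\rho(\lambda,x)=\log\left|\frac{\sqrt{\rho-\lambda}+\sqrt{\rho-x}}{\sqrt{\rho-\lambda}-\sqrt{\rho-x}}\right|=\log\frac{|\sqrt{\rho-\lambda}+\sqrt{\rho-x}|^2}{|\lambda-x|}.\tag{6}$$

For $n>0$ define $\rho=\rho(n)$ by

$$\frac n{\sqrt{\rho+\sigma}}=\int_0^\rho\frac{dN(x)}{\sqrt{\rho-x}}=\gamma_d\,\kappa^{-d/2}\rho^{(d-1)/2},\qquad\gamma_d=\frac{\sqrt\pi\,\Gamma(\frac d2+1)}{\Gamma(\frac{d+1}2)}>1.\tag{7}$$

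If $d=1$ and there is no positive solution, put $\rho(n)=0$. One may think of $[0,\rho(n)]$ as the part of the spectrum resolved after $n$ iterations. Set

$$R=\rho(m),\qquad\Lambda=R+\sigma,\qquad U_m(\lambda)=\int_0^m g_{\rho(n)}(\lambda,-\sigma)\,dn\ \ge0 .$$

By (7), $N(R)\le m$ and $\Lambda\ge cm^{2/d}$.

**Lemma 3.** *We have*

$$U_m(\lambda)=m\,g_R(\lambda,-\sigma)-\int_0^Rg_R(\lambda,x)\,dN(x)=\int\log\left|\frac{\lambda-x}{\lambda+\sigma}\right|d\nu_m(x).\tag{8}$$

*Here $\nu_m$ is a measure of mass $m$ on $[0,\infty)$ with $\nu_m\le dN$, and equality holds on $[0,R]$. Its density is at most $m/x$ for $x\ge2R$, and $\nu_m((x,\infty))\le m\sqrt{\Lambda/x}$.*

**Proof.** We have $\partial_\rho g_\rho(\lambda,x)=(\rho-x)^{-1/2}\operatorname{Re}(\rho-\lambda)^{-1/2}$. So (7) says that the middle expression in (8) is stationary in $R$ whenever $R>0$. Its total derivative with respect to $m$ is therefore $g_R(\lambda,-\sigma)$, which gives the first equality.

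The second holds with $\nu_m=\int_0^m\mu_{\rho(n)}\,dn$, where

$$d\mu_\rho(x)=\frac{\sqrt{\rho+\sigma}\;dx}{\pi(x+\sigma)\sqrt{x-\rho}},\qquad x>\rho,$$

is the harmonic measure at $-\sigma$. This formula gives the last two estimates. Taking Laplacians in (8) shows that $\nu_m=dN$ on $[0,R]$. For fixed $\sigma$, the measure $\nu_m$ increases with $m$ while $R\to\infty$. Hence $\nu_m\le dN$ everywhere. ∎

We distinguish three cases, each with a scale $T$, a constant $c_m$ and a function $\Psi$.

*Case I: $d=1$.* Put

$$T=m,\qquad c_m=\log\frac{16\kappa hm}{\pi^2e^2},\qquad \Psi(\zeta)=\operatorname{Re}\zeta-\log|\zeta+t|.$$

*Case II: $d=2$, or $d\ge3$ and $t>0$.* Let $a=\kappa h$ if $d=2$ and $a=0$ otherwise. Define $\varrho(y)\ge0$ by $2\sqrt{\varrho(\varrho+t)}=ay$, and put

$$T=m,\qquad c_m=0,\qquad\Psi(\zeta)=\operatorname{Re}\zeta+\int_0^1g_{\varrho(y)}(\zeta,-t)\,dy.$$

*Case III: $d\ge3$ and $t=0$.* Let $I_m=\int_0^m\sqrt{\rho(n)+\sigma}\,dn$, and put

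$$T=h^{1/3}I_m^{2/3},\qquad c_m=0,\qquad\Psi(\zeta)=\operatorname{Re}\zeta+2\operatorname{Re}(-\zeta)^{-1/2}.$$

**Lemma 4.** *In all cases $m^{2/3}\log m=o(T)$, and locally uniformly in $\mathbb C\setminus\{-t\}$*

$$\operatorname{Re}\zeta+U_m(T\zeta/h)/T-c_m\to\Psi(\zeta).$$

**Proof.** By (7), $y^2\Lambda\le\rho(ym)+\sigma\le\Lambda$ for $0<y\le1$. In Case I, $\Lambda=4\kappa m^2/\pi^2$ for large $m$ and $\rho(ym)/\Lambda\to y^2$. In Case II, $h\rho(ym)/m\to\varrho(y)$. In both cases the claim follows from (6) by dominated convergence.

In Case III, $I_m\asymp m\sqrt\Lambda$ and $cm^{2/d}\le\Lambda=o(m)$. Thus $T\asymp(\Lambda m^2)^{1/3}$ and $\Lambda=o(T)$. It remains to expand (6):

$$U_m(\lambda)=2I_m\operatorname{Re}(-\lambda)^{-1/2}+O\big(m|\Lambda/\lambda|^{3/2}\big),\qquad|\lambda|\ge4\Lambda.\tag{9}$$

∎

We now look for a contour on which $\Psi$ is as large as possible. In Case I put

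$$J=\min_{x\ge0}\Psi(x)=\begin{cases}1-t,&t\le1,\\-\log t,&t\ge1.\end{cases}$$

A contour that follows $[0,\infty)$ closely enough, for long enough, has $\Psi\ge J-\varepsilon$.

In Cases II and III we have

$$\Psi(\zeta)=\operatorname{Re}\zeta+\int_0^\infty\log\left|\frac{\zeta-x}{\zeta+t}\right|d\nu(x)\ \ge\operatorname{Re}\zeta .$$

In Case II, $\nu$ is the probability measure given by the construction of Lemma 3 in the scaled variables. In Case III, $d\nu=dx/(\pi x^{3/2})$. In both cases the density is locally bounded away from zero on $[0,\infty)\setminus\{-t\}$. Put

$$\Theta(\zeta)=\zeta+t-\int\frac{x+t}{x-\zeta}\,d\nu(x).$$

Off $[0,\infty)\cup\{-t\}$ we have locally $\Psi=\operatorname{Re}\Phi$, with $\Phi'=\Theta/(\zeta+t)$. The uniqueness argument in the next proof is familiar from free convolution, cf. [5].

**Lemma 5.** *In Cases II and III exactly one of the following holds.*

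*(a) $\Theta$ has a unique zero $\zeta_*$ in the open upper half-plane, and it is simple.*

*(b) $\Theta$ has two zeros in $(-t,0)$, counted with multiplicity. We then call the larger one $\zeta_*$.*

*Put $J=\Psi(\zeta_*)$. For every $\varepsilon>0$ there is a contour on which $\Psi\ge J-\varepsilon$. If $\zeta_*$ is simple, there is a contour that passes once through $\zeta_*$, in the direction of steepest ascent, and on which $\Psi>J$ except at $\zeta_*$ and $\bar\zeta_*$.*

**Proof.** Write $\zeta=-t+re^{i\phi}$ with $0\le\phi\le\pi$, and let $Q(\zeta)=\int(x+t)|x-\zeta|^{-2}d\nu$. Then

$$r\,\partial_r\Psi=\operatorname{Re}\Theta,\qquad\partial_\phi\Psi=-\operatorname{Im}\Theta=(Q-1)\operatorname{Im}\zeta .$$

The function $Q$ decreases strictly in $\phi$ and tends to infinity at the points of $[0,\infty)\setminus\{-t\}$. So on each half circle $\Psi$ increases strictly up to a unique maximum point $\zeta(r)\notin[0,\infty)$, possibly an endpoint, and then decreases. The point $\zeta(r)$ depends continuously on $r$, and $\Theta(\zeta(r))$ is real.

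The function $M(r)=\Psi(\zeta(r))$ is $C^1$, with $rM'(r)=\Theta(\zeta(r))$. It tends to $+\infty$ as $r\to0$ and as $r\to\infty$. Since $\Theta<0$ on $(-\infty,-t)$, each critical point of $M$ gives a zero of $\Theta$ with $Q\le1$.

There is at most one such zero in the closed upper half-plane. Two of them would satisfy

$$1=\int\frac{(x+t)\,d\nu}{(x-\zeta_1)(x-\zeta_2)},$$

and equality in the Cauchy–Schwarz inequality would force $\zeta_1=\bar\zeta_2$, hence $\zeta_1=\zeta_2$. So $M$ decreases strictly up to some $r_0$ and then increases strictly. Put $\zeta_0=\zeta(r_0)$. Every zero of $\Theta$ in the open upper half-plane has $Q=1$, and therefore equals $\zeta_0$.

Suppose that $\zeta_0$ is not real. Then $|\Theta'(\zeta_0)-1|<Q(\zeta_0)=1$, so (a) holds. Start at $-t-r_1$ with $r_1$ small, follow the circle to $\zeta(r_1)$, and then follow $\zeta(r)$. The circle $r=r_0$, on which $\Psi\le J$, separates the two halves of this path. They therefore reach $\zeta_*$ through the two different sectors of $\{\Psi>J\}$, and near $\zeta_*$ we may replace them by the segment of steepest ascent.

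Suppose that $\zeta_0$ is real. On $(-t,0)$ the function $\Theta$ is strictly concave, with $\Theta(-t)=-1$ and $\Theta(0-)=-\infty$, so (b) holds. Also $\zeta_*\ge\zeta_0$. Start at $\zeta_*$, follow the circle to $\zeta(\zeta_*+t)$, and then follow $\zeta(r)$. Along this path $\Psi$ increases strictly. If $\zeta_*$ is simple, then $Q(\zeta_*)=1-\Theta'(\zeta_*)>1$, and the path starts vertically, which is the direction of steepest ascent.

In both cases stop at a large radius, move along the circle to $\phi=\pi/4$, and leave along that ray. On this last part $\Psi>J$, by unimodality and $\Psi\ge\operatorname{Re}\zeta$. Finally approximate the path by a polygon. ∎

In Case III, $\Theta=\zeta-(-\zeta)^{-1/2}$, so $\zeta_*=e^{i\pi/3}$ and $J=3/2$. In Case II we write $J=J(a,t)$ and set

$$s^2=\frac{t+\sqrt{t^2+a^2}}2,\qquad\beta=\frac a{2s^2},\qquad\ell(\xi)=\frac1{2\beta}\log\frac{\xi+\beta}{\xi-\beta},$$

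with $\ell(\xi)=1/\xi$ if $\beta=0$. Note that $t=s^2(1-\beta^2)$.

**Lemma 6.** *Let $\xi$ be the root of*

$$\frac\xi{1-\xi^2}+\ell(\xi)=s^2\tag{10}$$

*in the open fourth quadrant or, if there is none, its smallest root in $(\beta,1)$. Then*

$$J(a,t)=\log\left|\frac{1+\xi}{1-\xi}\right|-(1-\beta^2)\operatorname{Re}\frac\xi{1-\xi^2}.\tag{11}$$

*For fixed $a$, the zero $\zeta_*$ is double for at most one $t$, and $J$ is $C^1$ in $t$. The derivative $\partial_tJ$ has the sign of $|\xi|-1$, and it is negative for $t>8/3$.*

**Proof.** With $\varrho=\varrho(1)=s^2\beta^2$, the limit of (8) reads

$$\Psi(\zeta)=\operatorname{Re}\zeta+g_\varrho(\zeta,-t)-\frac1a\int_0^\varrho g_\varrho(\zeta,x)\,dx,$$

without the last term if $a=0$. Substituting $\sqrt{\varrho-\zeta}=s\xi$ and integrating, we get

$$\Phi=\zeta\Big(1-\frac{\ell(\xi)}{s^2}\Big)+\log\frac{\xi+1}{\xi-1}-\xi,\qquad\frac{d\Phi}{d\zeta}=1-\frac1{s^2}\Big(\frac\xi{1-\xi^2}+\ell(\xi)\Big).$$

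This gives (10) and (11).

The above expression for $\Psi$ is stationary in $\varrho$ if $a>0$, while $\varrho=0$ if $a=0$. Hence, at fixed $\zeta$,

$$\partial_t\Psi=-\frac1{s^2}\operatorname{Re}\frac\xi{1-\xi^2}=\frac{(|\xi|^2-1)\operatorname{Re}\xi}{s^2|1-\xi^2|^2}.\tag{12}$$

On $(-t,0)$ this has positive derivative in $\zeta$, so there $\Phi'$ increases strictly with $t$. Thus $\max_{(-t,0)}\Theta=0$ for at most one $t$.

By Hurwitz's theorem and Lemma 5, $\zeta_*$ is continuous in $t$. Indeed simple zeros persist, and a double zero splits into a real or a conjugate pair, one member of which is $\zeta_*$. So $\partial_tJ$ is the value of (12) at $\zeta_*$. Finally,

$$\Theta(-t/4)=\frac{3t}4-\int_0^1\sqrt{\frac{\varrho(y)+t}{\varrho(y)+t/4}}\,dy\ge\frac{3t}4-2 .$$

For $t>8/3$ we are therefore in case (b), where $\xi<1$. ∎

## 5 A-priori error bounds

We first compare $u$ with $U_m$ at the scale of the Ritz values.

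**Lemma 7.** *Along any subsequence on which $R/\Lambda\to r\in[0,1]$,*

$$u(\Lambda\zeta)\ge U_m(\Lambda\zeta)-o(m)$$

*locally uniformly for $\zeta\notin[0,\infty)\cup\{r-1\}$.*

**Proof.** It suffices to prove this along a further subsequence. So let $\frac1m\sum_i\delta_{\eta_i/\Lambda}$ converge weakly on the Riemann sphere to a measure $\hat\nu$. By (H1) the supports shrink to $[0,\infty]$. If $r>0$, then $N(\Lambda x)/m\to\hat N(x):=x^{d/2}/(\gamma_dr^{(d-1)/2})$ by (7).

*Step 1: if $r>0$, then $\hat\nu\le d\hat N$ on $[0,\infty)$.* Let $X=\Lambda(P+\Lambda)^{-1}$, $Y=\Lambda(A+\Lambda)^{-1}$ and $\varepsilon=b/(2\sqrt\Lambda)$. By (H1), $|\operatorname{Im}\mathfrak a(y,y)|\le\varepsilon(p(y)+\Lambda\|y\|^2)$. The factorization of sectorial operators [7, Theorem VI.3.2] gives $Y=X^{1/2}(I+iS)^{-1}X^{1/2}$, with $S$ self-adjoint and $\|S\|\le\varepsilon$. Thus $\|Y-X\|\le\varepsilon$.

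The same holds for the operators $X_B$, $Y_B$ on $W$ built from $(B+B^*)/2$ and $B$. These are contractions, so $|\operatorname{tr}Y_B^j-\operatorname{tr}X_B^j|\le jm\varepsilon$. Comparing moments, the normalized eigenvalue distribution of $X_B$ converges to the image of $\hat\nu$ under $x\mapsto1/(1+x)$.

The space $W_0=Z^2K_{m-2}$ has codimension one in $W$, and $AW_0\subset W$. Hence $Y=Y_B$ on $(A+\Lambda)W_0$. If $X_B$ has $q$ eigenvalues in $[x-l,x+l]$, it follows that $\|(X-x)y\|\le(l+2\varepsilon)\|y\|$ on a space of dimension at least $q-1$. So $X$ has at least $q-1$ eigenvalues within $l+2\varepsilon$ of $x$. Applying (H2) to intervals away from $0$ proves the claim.

*Step 2.* Locally uniformly, $u(\Lambda\zeta)/m=\alpha_m+f(\zeta)+o(1)$, where the $\alpha_m$ are constants and

$$f(\zeta)=\int\log\frac{|\zeta-x|}{1+|x|}\,d\hat\nu(x)-\log|\zeta+1-r| .$$

By (4), $\alpha_m$ is bounded below. If $\alpha_m\to\infty$ there is nothing to prove, so let $\alpha_m\to\alpha$. Then (4) gives $\alpha+f\ge0$ off $[0,\infty)$. By (6), the function

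$$\alpha+f(\zeta)-g_r(\zeta,r-1)+\int_{[0,r)}g_r(\zeta,x)\,d\hat\nu(x)$$

extends harmonically to $\mathbb C\setminus[r,\infty)$. It is at least $-g_r(\zeta,r-1)$, which tends to zero on the boundary and at infinity. By the minimum principle it is nonnegative. With Step 1 we obtain

$$\alpha+f(\zeta)\ge g_r(\zeta,r-1)-\int_0^rg_r(\zeta,x)\,d\hat N(x),$$

without the integral if $r=0$. By (8), the right-hand side is at least $\limsup U_m(\Lambda\zeta)/m$. ∎

The error is decided at $|\lambda|\asymp T$. This is much smaller than $\Lambda$ in Case I and much larger in Case III, so the comparison has to be transported without loss in the constant.

**Proposition 8.** *Locally uniformly for $\zeta\notin[0,\infty)\cup\{-t\}$,*

$$\operatorname{Re}\zeta+u(T\zeta/h)/T\ge c_m+\Psi(\zeta)-o(1).$$

**Proof.** Write $\lambda=T\zeta/h$. In Case II, $h\Lambda/m\to s^2>0$, and Lemmas 4 and 7 give the result.

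*Case I.* Fix $\varepsilon>0$ and let $\lambda'=-\varepsilon\Lambda$. By Lemma 7 and (6),

$$\frac{u(\lambda')}m\ge\int_0^1\log\frac{(\sqrt{y^2+\varepsilon}+y)^2}\varepsilon\,dy-o(1)\ge\log\frac4{e^2\varepsilon}-o(1).$$

Since the $\eta_i$ lie in the parabola, $|\lambda-\eta_i|\ge c(1+\operatorname{Re}\eta_i)$ for large $m$. Hence

$$u(\lambda)-u(\lambda')\ge(m-1)\log\left|\frac{\lambda'+\sigma}{\lambda+\sigma}\right|-\sum_if(\operatorname{Re}\eta_i),\qquad f(x)=\log\Big(1+\frac{C\varepsilon\Lambda}{1+x}\Big).$$

The function $f$ is positive and convex, and $\operatorname{Re}\eta_i=p(y_i)$ for an orthonormal Schur basis $y_i$ of $B$. By Jensen's inequality and (H2), the sum is at most

$$\operatorname{tr}f(P)\le\sum_{j\ge1}\log(1+C\varepsilon\Lambda/j^2)\le C\sqrt\varepsilon\,m .$$

Since $\Lambda=4\kappa m^2/\pi^2$, we get $u(\lambda)/m\ge c_m-\log|\zeta+t|-C\sqrt\varepsilon-o(1)$. Now let $\varepsilon\to0$.

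*Case III.* The variable $z=\sqrt{-\lambda}-b-1$ maps $\Omega$ onto the right half-plane. There $\tilde u=u+\log(C|\lambda|)$ is superharmonic, and nonnegative by (4). Fix a large $K$ and put $r_1=K\sqrt\Lambda$. By Lemma 7 and (9),

$$\tilde u(r_1e^{i\phi})\ge\frac{2I_m\cos\phi}{r_1}-CmK^{-3}-o(m)$$

locally uniformly for $|\phi|<\pi/2$.

Consider the domain $\{\operatorname{Re}z>0,\ |z|>r_1\}$. By separation of variables, its harmonic measure at a point with $|z|\ge2r_1$ has on the arc the density

$$\frac2\pi\,\operatorname{Re}\frac{r_1}z\,\cos\phi\;\big(1+O(r_1/|z|)\big).$$

The function $\tilde u$ dominates the integral of its values on the arc against this density. At our point $|z|\asymp\sqrt T\gg r_1$. Using $I_m\asymp m\sqrt\Lambda$, and $\tilde u\ge0$ near the ends of the arc, we obtain

$$\tilde u(z)\ge2I_m\operatorname{Re}\frac1z\;\big(1-CK^{-2}-o(1)\big).$$

Divide by $T$, let $m\to\infty$, and then let $K\to\infty$. ∎

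**Theorem 9.** *Assume (H1), (H2) and (3). For every fixed $h>0$, $k\ge0$ and $v$,*

$$\log\|E_{k,m}\|\le-T\,(c_m+J-o(1)).\tag{13}$$

*Explicitly:*

*(i) If $d=1$,*

$$\limsup_{m\to\infty}\,m\|E_{k,m}\|^{1/m}\le\frac{\pi^2}{16\kappa h}\cdot\begin{cases}e^{1+t},&t\le1,\\e^2t,&t\ge1.\end{cases}$$

*(ii) If $d=2$, then $\limsup\|E_{k,m}\|^{1/m}\le e^{-J(\kappa h,t)}$, with $J$ given by (11). If $d\ge3$ and $t>0$, the same holds with $J(0,t)$.*

*(iii) If $d\ge3$ and $t=0$, then $\log\|E_{k,m}\|\le-(\frac32-o(1))\,h^{1/3}I_m^{2/3}$.*

*For constant $\delta$ these bounds become (2), with $C_d=\frac32\big(\frac d{d+1}\big)^{2/3}\gamma_d^{-2/(3d)}$.*

**Proof.** Use (5) with a contour on which $\Psi\ge J-\varepsilon$. Powers of $m$ are $e^{o(T)}$. By Proposition 8, any bounded part of the contour contributes at most $e^{-T(c_m+J-2\varepsilon)}$ for large $m$.

In Cases II and III, (4) shows that the rest is smaller if the bounded part is long enough. In Case I fix a point $\zeta'$ far out on the final ray, and let $\lambda'=m\zeta'/h$. Beyond that point $|\lambda-\eta_i|\asymp|\lambda|+|\eta_i|\ge|\lambda'-\eta_i|$. Therefore

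$$u(\lambda)\ge u(\lambda')-m\log(C|\zeta|)\ge m\big(c_m-\log(C'|\zeta|)\big),$$

and similarly on the lower ray. Again the rest is negligible. This proves (13).

For constant $\delta$ we have $t=0$. If $d=2$, then $\beta=1$ and $s^2=a/2$. The substitution $\xi=\coth(G/2)$ maps the half-strip $\operatorname{Re}G>0$, $0<\operatorname{Im}G<\pi$ onto the fourth quadrant. It turns (10) into $G-\sinh G=a$ and (11) into $J=\operatorname{Re}G$. If $d\ge3$, then $\rho(n)\sim\kappa(n/\gamma_d)^{2/d}$, so $I_m\sim\frac d{d+1}\sqrt\kappa\,\gamma_d^{-1/d}m^{1+1/d}$. ∎

**Remark 10.** The same proof applies if, for each $m$, $A$ is replaced by a conforming Galerkin discretization and $v$ by any unit vector, under two conditions. First, $\delta\to0$ or $b=0$, so that Lemma 1 does not need compactness. Second, for each $x>0$ the discrete symmetric part has $N(\Lambda x)+o(N(\Lambda))$ eigenvalues below $\Lambda x$, which is what Lemma 7 uses. Hypothesis (H1) is inherited with the same $b$, and the trace bound in Proposition 8 follows from the min-max principle.

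## 6 Sharpness of the bounds

**Theorem 11.** *Assume (H1)–(H3) and (3). Then both $\log\|E_{k,m}\|$ and $\log\operatorname{dist}(\varphi_k(hL)v,K_m)$ equal $-T(c_m+J+o(1))$. So all the bounds in Theorem 9 and in (2) are asymptotic equalities.*

*If $d=1$, then moreover*

$$\liminf_{m\to\infty}\,m\,\|\varphi_k(hL)v-r_m(L)v\|^{1/m}\ge\frac{\pi^2e}{16\kappa h}$$

*for all rational functions $r_m$ of degree less than $m$ whose poles are finite and lie in the open right half-plane.*

**Proof.** By Theorem 9 we need only lower bounds. We test the error against a divided difference on eigenvalues distributed like $\nu_m$.

*Step 1: the nodes.* Define $\hat x_i$ by $\nu_m([0,\hat x_i])=i$, for $1\le i<m$. Since $\nu_m\le dN$, the integers $j_i=\lceil N(\hat x_i)\rceil$ increase strictly. Put $x_i=\lambda_{j_i}$. By (H3), $|N(x_i)-N(\hat x_i)|\le CN(\hat x_i)^{2/3}$.

The $\nu_m$-mass between $x_i$ and $\hat x_i$ is $O(m^{2/3})$. If $N(\hat x_i)\le2^dm$, this follows from $\nu_m\le dN$. Otherwise $\hat x_i\ge4R$ and $x_i/\hat x_i=1+O(m^{-1/3})$, and it follows from the density bound in Lemma 3.

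In Case I we discard the $O(m^{2/3})$ nodes below $m^{4/3}$, and add one eigenvalue $x_0$ with $hx_0/m\to\max(1-t,0)$. In all cases we then add the eigenvalues following $x_{m-1}$ until there are $m+k+2$ nodes. The counting function of the nodes differs from $\nu_m([0,x])$ by $O(m^{2/3})$, uniformly in $x$. By Lemma 3 and (H3), the nodes are at most $m^C$ and their gaps at least $m^{-C}$.

Let $q$ be the monic polynomial vanishing at the nodes, and let $\chi(x)=(x+\sigma)^{m-1}$. We claim that, uniformly,

$$\left|\frac{\chi(x_i)}{q'(x_i)}\right|=e^{-U_m(x_i)+o(T)},\qquad\left|\frac{\chi(\lambda)}{q(\lambda)}\right|=e^{-U_m(\lambda)+o(T)},\tag{14}$$

the latter for $\operatorname{dist}(\lambda,[0,\infty))\ge1$ and $|\lambda|$ bounded by any fixed power of $m$.

To see this, truncate the function $x\mapsto\log|\lambda-x|$ at the levels $\pm C'\log m$, with $C'$ large, allowing $\lambda$ to be a node. By Lemma 3 this changes its $\nu_m$-integral by $O(1)$. It does not change its values at nodes other than $\lambda$. The truncated function has supremum norm and total variation $O(\log m)$. Integrating by parts, its sum over the nodes and its $\nu_m$-integral differ by $O(m^{2/3}\log m)=o(T)$. With (8) this proves (14).

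*Step 2: the divided difference.* Let $r(A)v\in K_m$, where $r\chi$ is a polynomial of degree less than $m$, and let $\mathcal E=\|\varphi_k(-hA)v-r(A)v\|$. Put

$$\epsilon_i=(-hx_i)^k\big(\varphi_k(-hx_i)-r(x_i)\big).$$

Testing against the eigenvectors in (H3) gives $|\epsilon_i|\le m^C\mathcal E$. The numbers $(e^{-hx_i}-\epsilon_i)\chi(x_i)$ are values of a polynomial of degree at most $m+k-1$. Hence, for every polynomial $l$ of degree at most one,

$$\sum_ie^{-hx_i}\frac{\chi(x_i)\,l(x_i)}{q'(x_i)}=\sum_i\epsilon_i\frac{\chi(x_i)\,l(x_i)}{q'(x_i)}.\tag{15}$$

If $l$ has bounded coefficients, then (14) and $U_m\ge0$ bound the right-hand side by $e^{o(T)}\mathcal E$.

*Step 3: Case I.* Take $l=1$. By (14) and Lemma 4, the term of $x_0$ on the left of (15) has modulus $e^{-m(c_m+J+o(1))}$. The others sum to at most $e^{-hm^{4/3}+o(m)}$, which is negligible. This gives the lower bound.

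For the last assertion, take the nodes built with $\sigma=1$, and let $\tilde\chi$ be the denominator of $r_m(-x)$. Then (15) holds with $\tilde\chi$ in place of $\chi$. The zeros of $\tilde\chi$ lie in the left half-plane, and $x_i\ge x_0\sim m/h$. Therefore

$$\left|\frac{\tilde\chi(x_i)}{\tilde\chi(x_0)}\right|\le\Big(\frac{x_i}{x_0}\Big)^{m-1}\le C\,\frac{\chi(x_i)}{\chi(x_0)} .$$

After normalizing so that $\tilde\chi(x_0)=\chi(x_0)$, the same estimates apply.

*Step 4: Cases II and III with $\zeta_*$ simple.* Let $\Gamma$ be the contour through $\zeta_*$ given by Lemma 5, and let $\lambda=T\zeta/h$. Up to the factor $T/(2\pi ih)$, the left-hand side of (15) equals

$$\int_\Gamma F_m(\zeta)\,l(\lambda)\,d\zeta,\qquad F_m(\zeta)=e^{-T\zeta}\,\frac{\chi(\lambda)}{q(\lambda)} .$$

Take $l=1$ if $\zeta_*$ is real, and $l(\lambda)=\zeta-\bar\zeta_*$ otherwise.

By (14) and Lemma 4, $-T^{-1}\log|F_m|\to\Psi$ locally uniformly off $[0,\infty)\cup\{-t\}$. On the final rays $|\chi/q|\le e^{o(T)}$: this follows from (14) for $|\lambda|\le m^{C}$, and is evident beyond if $C$ is large. So the part of $\Gamma$ outside small fixed neighbourhoods of $\zeta_*$ and $\bar\zeta_*$ contributes $O(e^{-T(J+c)})$.

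Near $\zeta_*$ write $F_m=e^{-T\Phi_m}$. Then $\Phi_m'\to\Phi'$ uniformly, so $\Phi_m'$ has a simple zero $\zeta_m\to\zeta_*$. Translate the segment through $\zeta_*$ so that it passes through $\zeta_m$. By Laplace's method its contribution has modulus

$$|F_m(\zeta_m)|\,\Big(\frac{2\pi}{T|\Phi''(\zeta_*)|}\Big)^{1/2}\big(|l(T\zeta_*/h)|+o(1)\big).$$

If $\zeta_*$ is not real, the conjugate segment gives the same expression with last factor $o(1)$, by the choice of $l$. So there is no cancellation, and the integral has modulus $e^{-TJ+o(T)}$. By (15), $\mathcal E\ge e^{-TJ-o(T)}$.

*Step 5: $\zeta_*$ double.* This can occur only in Case II with $t>0$. Keep $\delta$, and enlarge $K_m$ to $K_{m'}$ with $m'=\lceil(1+\varepsilon)m\rceil$. By Lemma 6, Step 4 applies to $K_{m'}$, with $t/(1+\varepsilon)$ in place of $t$. Now let $\varepsilon\to0$ and use the continuity of $J$. ∎

## 7 Optimal and non-optimal choice of $\tau$

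Every sequence $\tau=O(m)$ has a subsequence along which $\tau/m$ converges, and the lower bounds above use no other part of (3). Under (H3), the best such choice is therefore found by optimizing over $t$.

**Theorem 12.** *The rate in Theorem 9, which is exact under (H3), is best at exactly one value $t_{opt}\in[0,\infty)$. Put $a_c=\operatorname{arccosh}(\pi/2)=1.023\ldots$*

*(i) If $d=1$, or if $d=2$ and $\kappa h\ge a_c$, then $t_{opt}=0$. Every constant $\delta$ attains the optimal rate.*

*(ii) If $d=2$ and $\kappa h<a_c$, there is a unique pair $(\beta,\phi)\in(0,1)\times(0,\pi/2)$ with*

$$\arctan\frac{2\beta\sin\phi}{1-\beta^2}=\frac\beta{\sin\phi},\qquad\tanh(\kappa h)=\frac{2\beta\cos\phi}{1+\beta^2}.\tag{16}$$

*Then $t_{opt}=\kappa h(1-\beta^2)/(2\beta)$, and the convergence factor is $\tan(\phi/2)<\sqrt2-1$. Moreover $t_{opt}\to1/\sqrt2$ as $\kappa h\to0$, and $t_{opt}\to0$ as $\kappa h\to a_c$.*

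*(iii) If $d\ge3$, then $t_{opt}=1/\sqrt2$, with Andersson's factor $\sqrt2-1$.*

**Proof.** For $d=1$ the claim is evident. Otherwise, by Lemma 6, $\partial_tJ$ is negative for large $t$, and it vanishes exactly when $\xi=e^{-i\phi}$ with $0<\phi<\pi/2$. In that case $\xi/(1-\xi^2)=-i/(2\sin\phi)$, and (11) gives $e^{-J}=\tan(\phi/2)$.

For $d\ge3$, equation (10) reads $t\xi(1-\xi^2)=1$. So $|\xi|=1$ forces $\phi=\pi/4$ and $t=1/\sqrt2$. Also $|\xi|\to\infty$ as $t\to0$, so $\partial_tJ>0$ for small $t$. For $t=0$ the rate is subgeometric. This proves (iii).

Let $d=2$ and $t>0$, so that $0<\beta<1$. With $\xi=e^{-i\phi}$, the imaginary and real parts of (10) are the equations (16). Put $y=\sin\phi$ and

$$f(\beta,y)=\arctan\frac{2\beta y}{1-\beta^2}-\frac\beta y .$$

As a function of $y$, this increases strictly from $-\infty$ to $2\arctan\beta-\beta>0$, so it has one zero $y(\beta)\in(0,1)$. There $2y^2>1-\beta^2$, because $\arctan x<x$. Consequently

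$$\partial_\beta f=\frac{(1-\beta^2)(2y^2-1+\beta^2)}{y\big((1-\beta^2)^2+4\beta^2y^2\big)}>0 .$$

So $y(\beta)$ decreases strictly, from $1/\sqrt2$ at $\beta=0$ to $2/\pi$ at $\beta=1$. The value of $\kappa h$ given by the second equation in (16) then increases strictly from $0$ to $\operatorname{artanh}\sqrt{1-4/\pi^2}=a_c$.

Hence $\partial_tJ$ has no zero in $t>0$ if $\kappa h\ge a_c$, which proves (i). If $\kappa h<a_c$ it has exactly one, at the stated point. This is the maximum provided that $|\xi|>1$ at $t=0$, that is, $\operatorname{Im}G<\pi/2$. For $G=G_1+iG_2$, the equation $G-\sinh G=\kappa h$ reads

$$\cosh G_1=G_2/\sin G_2,\qquad\kappa h=G_1-\sinh G_1\cos G_2 .$$

If $G_2\ge\pi/2$, then $\cosh G_1\ge\pi/2$ and $\kappa h\ge G_1\ge a_c$, a contradiction. The two limits of $t_{opt}$ follow from (16) as $\beta\to0$ and $\beta\to1$. ∎

**Remark 13.** Consider the operator behind the experiments of [10], namely $Ay=-y''+cy'$ on $(0,1)$ with Dirichlet conditions, $c\ne0$ and $v\equiv1$. For $0\le t\le1$, Theorem 11 gives

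$$\lim_{m\to\infty}m\,\|E_{k,m}\|^{1/m}=\frac{e^{1+t}}{16h}.$$

Any $\tau$ in the range (1) thus loses a factor at least $e^{m/2-o(m)}$ with respect to a constant $\delta$. The formula agrees with two observations made in [10]: the method slows down when $h$ is reduced, and it speeds up when $\tau\approx m$ is halved.

**Remark 14.** For a planar domain $\mathcal O$ and $D=I$, the critical step is

$$h_c=\frac{a_c}{4\pi}|\mathcal O|\approx0.0814\,|\mathcal O|,$$

and the convergence factor of a fixed pole there is $e^{-a_c}\approx0.359$. For $h<h_c$ a fixed pole is no longer optimal, but by (2) it still gives geometric convergence.

## 8 Conclusions

For operators satisfying (H1)–(H3), the asymptotic rate of the RD Arnoldi method with a fixed pole depends only on the dimension and on the product $\kappa h$. In one dimension, a single factorization with an arbitrary fixed pole matches, in the root sense, every rational approximation of the same degree with poles in the right half-plane. In two dimensions it converges geometrically for each step size, and beyond a critical step it is optimal among the choices $\tau=O(m)$. In three dimensions the discrete spectrum raises the exponent for a fixed pole from $2/3$ to $8/9$, but does not improve Andersson's factor. The upper bounds need only (H1) and (H2), and they support the practice, recommended in [10], of keeping one factorization while the step varies. All these results are asymptotic in $m$ at fixed $h$ and assume exact arithmetic. They do not cover operators whose numerical range fills a sector.
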